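# Sharp comparison inequalities and doubly monotone group bounds in multistage mixed-integer stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Maggioni, Allevi and Bertocchi bound a multistage mixed-integer stochastic program from below by averaging subproblems made of $R$ reference scenarios and $k$ further scenarios. They state that the bound is nondecreasing in both $k$ and $R$. For programs on a finite tree, with finite optimal and wait-and-see values, we prove a single inequality that compares two such bounds when both parameters grow, and we find its best constant. The inequality contains monotonicity in $k$. It gives monotonicity in $R$ for equiprobable scenarios, and its sharpness shows that this second property is false in general. For arbitrary probabilities, adding $r$ reference scenarios preserves at least a fraction $1/(r+1)$ of the gain over the wait-and-see value. It preserves the whole gain if $k$ is raised to $(r+1)(k-1)+1$. For $k\ge2$, neither figure can be improved uniformly in the number of scenarios. We then reweight the same subproblems to obtain bounds that are monotone in both parameters for all probabilities and dominate the expected sample average bound with $k$ draws. For programs with finitely many states and bounded cost-to-go functions, we estimate the error of a node-wise version. The estimate is asymptotically optimal among cost-independent group bounds with the same branching, as the conditional probabilities become small.

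**Keywords** Multistage stochastic programming · Mixed-integer programs · Group subproblems · Reference scenarios · Sharp bounds · Sampling without replacement

## 1 Introduction

A multistage stochastic program with integer variables is often too large to solve, even when its restriction to a few scenarios is easy. Group bounds use this fact: they solve many small restrictions independently and average the optimal values.

For two stages, the idea goes back to the pair subproblems of Birge [4], which Sandıkçı, Kong and Schaefer [17] developed into a hierarchy indexed by the group size. Multistage versions were given in [8,9,18]. Later work treats refinement chains [10], sampled partitions [1], groups selected by optimization [16], distributionally robust models [2] and Benders cuts from groups [6]; see the survey [11]. A separate line of work obtains lower bounds by sampling with replacement [12,15,19].

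Our starting point is the two-parameter bound $MEGSO(k,R)$ of Maggioni, Allevi and Bertocchi [9]. Their main results state that it is nondecreasing in the number $k$ of free scenarios [9, Theorem 3.1] and in the number $R$ of reference scenarios [9, Theorem 3.2]. We determine the exact relation between the members of this family, under the standing assumptions of Section 2. Our results are the following.

1. We compare $MEGSO(k,R)$ with $MEGSO(m,R+r)$, for $m\ge k$ and $r\ge0$, by an inequality with an explicit constant. For $k\ge2$ the constant is best possible, for each number of scenarios and each prescribed lower bound on the conditional probabilities of the remaining free scenarios (Theorem 3.1). The chain in $k$ is the case $r=0$.
2. The chain in $R$ is false as stated in [9]. Apart from the extreme values of $k$, one step of it is valid for all programs exactly when the remaining free scenarios are equiprobable (Theorem 3.2). We are not aware of an earlier counterexample.
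3. With different weights, the same subproblems give both chains for arbitrary probabilities. The new bound is never below the expected sample average bound with $k$ draws (Theorem 4.1).
4. For programs with finitely many states and bounded cost-to-go functions, a node-wise version has an error estimate independent of the number of scenarios. We prove a corresponding lower estimate for every cost-independent group bound with the same branching (Theorem 5.1). In contrast, $MEGSO$ can stay arbitrarily close to the wait-and-see value for any fixed $k$ and $R$.

Several tools are borrowed. Comparing bounds by splitting probability measures is the principle of [10], and is a form of Blackwell's comparison of experiments [5]. The weights in item 3 are those of Murthy's estimator [14], derived as a conditional expectation by Kool, van Hoof and Welling [7]. Extracting a sample without replacement from an independent sequence is a standard coupling; see [3]. Our contribution in item 3 is the resulting hierarchy and its monotonicity in the reference set.

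Section 2 fixes the notation. Section 3 proves the sharp comparison, and Section 4 introduces the reweighted bounds. Section 5 estimates their error, and Section 6 discusses their computation. Section 7 works out an example, and Section 8 concludes.

## 2 Preliminaries

Consider a finite scenario tree with $H$ stages. Its scenarios form a set $\mathscr S$ of size $S$ and have probabilities $\pi_s>0$. A node $\ell$ has stage $t(\ell)$, ancestor $a(\ell)$ and set of successors $C(\ell)$. For $u\in\mathbb R_+^{\mathscr S}$, let $u(\ell)$ be the sum of $u_s$ over the scenarios through $\ell$, and define

$$
\begin{aligned}
v(u):=\inf\ &\sum_{\ell:\,u(\ell)>0}u(\ell)\,c^\ell x^\ell\\
\text{s.t. }&T^\ell x^{a(\ell)}+W^\ell x^\ell=h^\ell,\quad x^\ell\in X^\ell,\qquad\text{for all }\ell\text{ with }u(\ell)>0 .
\end{aligned}\tag{1}
$$

The sets $X^\ell$ impose sign and integrality restrictions, the term $T^\ell x^{a(\ell)}$ is absent at the root, and $v(0)=0$. With $e_s$ denoting a unit vector, the optimal value and the *wait-and-see* value are

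$$RP:=v(\pi),\qquad WS:=\sum_s\pi_sv(e_s).$$

We assume throughout that both are finite.

**Lemma 2.1** *The function $v$ is finite, positively homogeneous and superadditive, and hence concave.*

*Proof* Homogeneity is immediate. A feasible solution for $u+u'$ restricts to feasible solutions for $u$ and $u'$, and its cost is the sum of their costs. This gives superadditivity. The same restriction argument gives $v(u)\ge\sum_su_sv(e_s)>-\infty$. Restricting a feasible solution for $\pi$ gives $v(u)<\infty$. □

A *group bound* is a number $\mathbb E\,v(Q)$, where $Q$ is a random probability vector with finitely many values and $\mathbb EQ=\pi$. By Lemma 2.1, every group bound lies between $WS$ and $RP$.

For $B\subseteq\mathscr S$, let $\mathbf 1_B$ be its indicator vector, $\pi(B):=\sum_{s\in B}\pi_s$ and $\pi_B:=\sum_{s\in B}\pi_se_s$. Let $\mathcal P_k(B)$ be the family of its $k$-element subsets.

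Fix a possibly empty set $\mathscr R\subsetneq\mathscr S$ of *reference scenarios*. The *free scenarios* form the set $\mathscr K:=\mathscr S\setminus\mathscr R$, of size $K$. For $1\le k\le K$, the bound of [9] is

$$
MEGSO(k,\mathscr R):=\sum_{\Psi\in\mathcal P_k(\mathscr K)}\frac{\pi(\Psi)}{\binom{K-1}{k-1}\pi(\mathscr K)}\;
v\Big(\pi_{\mathscr R}+\frac{\pi(\mathscr K)}{\pi(\Psi)}\,\pi_\Psi\Big).\tag{2}
$$

It is a group bound, and it equals $RP$ for $k=K$. We write $R$ in place of $\mathscr R$ when $\mathscr R=\{1,\dots,R\}$.

The outer weights in (2) are those of Midzuno's sampling scheme [13]: draw one free scenario in proportion to $\pi$, and add $k-1$ other free scenarios uniformly at random.

## 3 Sharp Comparison of the Bounds MEGSO

Let $\mathscr R\subseteq\mathscr R'$, and put

$$\mathscr A:=\mathscr R'\setminus\mathscr R,\qquad r:=|\mathscr A|,\qquad \mathscr K':=\mathscr S\setminus\mathscr R',\qquad n:=|\mathscr K'|=K-r .$$

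We compare $MEGSO(k,\mathscr R)$ with $MEGSO(m,\mathscr R')$ for $1\le k\le m<n$. For $m=n$ the second bound equals $RP$. All other cases are covered by Proposition 3.1.

Let $p_i:=\pi_i/\pi(\mathscr K')$ for $i\in\mathscr K'$, and let $\rho\in[0,1]$ satisfy

$$p_i\ge\rho/n\qquad\text{for all }i\in\mathscr K'.\tag{3}$$

The value $\rho=0$ imposes no restriction, while $\rho=1$ means that $p$ is uniform.

Let $Z$ be a hypergeometric random variable with

$$\Pr(Z=z)=\binom rz\binom{n-1}{k-z}\Big/\binom{K-1}k,\qquad z=0,\dots,k .$$

For $j=1,\dots,k-1$ define

$$N_j:=j(m-1)+(k-j)(n-m)\frac{\rho r}{n},\qquad D_j:=j(n-1)-(K-k)\,\mathbb E(j-Z)^+ .$$

We have $(j-Z)^+\le j(k-Z)/k$ and $\mathbb E(k-Z)=k(n-1)/(K-1)$. Hence $D_j\ge j(n-1)(k-1)/(K-1)>0$. The comparison constant is

$$\theta:=\min\Big\{1,\ \frac{N_1}{D_1},\ \dots,\ \frac{N_{k-1}}{D_{k-1}}\Big\}\in(0,1].\tag{4}$$

### 3.1 The comparison inequality

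We first express both bounds through one function. For $y\in\mathbb R_+^{\mathscr K}$ let

$$F(y):=v\Big(\sum_{i\in\mathscr K}\pi_iy_ie_i+\frac{\sum_{i\in\mathscr K}\pi_iy_i}{\pi(\mathscr K)}\,\pi_{\mathscr R}\Big).$$

The argument of $v$ is linear in $y$, so $F$ is positively homogeneous and superadditive.

**Lemma 3.1** *We have*

$$MEGSO(k,\mathscr R)=\frac{\sum_{\Psi\in\mathcal P_k(\mathscr K)}F(\mathbf 1_\Psi)}{\binom{K-1}{k-1}},\qquad
MEGSO(m,\mathscr R')=\frac{\sum_{\Phi\in\mathcal P_m(\mathscr K')}F\big(\mathbf 1_\Phi+p(\Phi)\mathbf 1_{\mathscr A}\big)}{\binom{n-1}{m-1}} .$$

*Proof* For $y=\mathbf 1_\Psi$, the argument of $v$ is $\pi_\Psi+\frac{\pi(\Psi)}{\pi(\mathscr K)}\pi_{\mathscr R}$. For $y=\mathbf 1_\Phi+p(\Phi)\mathbf 1_{\mathscr A}$ we have $\sum_i\pi_iy_i=p(\Phi)\pi(\mathscr K)$, so the argument is $\pi_\Phi+p(\Phi)\pi_{\mathscr R'}$. Both identities now follow from (2) by homogeneity. □

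The next lemma supplies the probabilities used to reassemble small groups into large ones. Its proof is a threshold argument of Neyman–Pearson type. For $\lambda=(\lambda_0,\dots,\lambda_k)\in[0,1]^{k+1}$ put

$$\alpha(\lambda):=\frac{K-k}{k}\,\mathbb E[\lambda_Z(k-Z)],\qquad\beta(\lambda):=\frac{K-k}{k}\,\mathbb E[\lambda_ZZ].$$

**Lemma 3.2** *There is $\lambda\in[0,1]^{k+1}$, with $\lambda_0=1$ if $m=k$, such that*

$$\alpha(\lambda)=\bar\alpha:=n-1-\frac{m-1}{\theta},\qquad\beta(\lambda)=\bar\beta:=\frac{(n-m)\rho r}{n\theta}.$$

*Proof* For every $\lambda$ and $1\le j<k$,

$$j\alpha(\lambda)-(k-j)\beta(\lambda)=(K-k)\,\mathbb E[\lambda_Z(j-Z)]\le(K-k)\,\mathbb E(j-Z)^+ .$$

Equivalently,

$$D_j\le j\big(n-1-\alpha(\lambda)\big)+(k-j)\beta(\lambda).\tag{5}$$

Equality holds if $\lambda$ has *threshold* $j$, meaning that $\lambda_z=1$ for $z<j$ and $\lambda_z=0$ for $z>j$. By (4),

$$D_j\le N_j/\theta=j(n-1-\bar\alpha)+(k-j)\bar\beta .\tag{6}$$

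If $\theta<1$, equality holds in (6) for some index $j^*$.

Consider $\lambda^\circ_z:=(n-m)/(n-k+z)\in[0,1]$. It satisfies

$$\frac{K-k}{k}\,\lambda^\circ_z\Pr(Z=z)=\frac{n-m}{n}\binom rz\binom n{k-z}\Big/\binom{K-1}{k-1}.$$

Multiplying by $k-z$ or by $z$ and summing with Vandermonde's identity gives

$$\alpha(\lambda^\circ)=n-m,\qquad\beta(\lambda^\circ)=(n-m)r/n .\tag{7}$$

In particular $\bar\alpha\le\alpha(\lambda^\circ)$, with equality if $\theta=1$.

Let $\alpha_*:=\alpha(1,0,\dots,0)$. If $\theta<1$, apply (5) to $(1,0,\dots,0)$ and use the equality in (6). This gives

$$j^*(n-1-\bar\alpha)\le D_{j^*}\le j^*(n-1-\alpha_*),$$

so $\bar\alpha\ge\alpha_*$. If $\theta=1$ and $m=k$, then $\lambda^\circ_0=1$, and again $\bar\alpha\ge\alpha_*$. In all cases $0\le\bar\alpha\le\alpha(\lambda^\circ)\le\alpha(1,\dots,1,0)$.

Start from the zero vector and raise the coordinates $0,1,\dots,k-1$ continuously to one, in that order. At some point we obtain a vector $\lambda^-$ with $\alpha(\lambda^-)=\bar\alpha$. It has a threshold $j\le k-1$, and we can take $\lambda^-_0=1$ if $m=k$. We claim that $\beta(\lambda^-)\le\bar\beta$. If $j=0$, then $\beta(\lambda^-)=0$. If $j\ge1$, the claim follows from (6) and the equality in (5).

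If $\theta<1$, then (5) and the equality in (6), both at $j^*$, give $\beta(\lambda^-)\ge\bar\beta$. Thus $\lambda^-$ is the required vector. If $\theta=1$, then $\beta(\lambda^-)\le\bar\beta\le\beta(\lambda^\circ)$, and a convex combination of $\lambda^-$ and $\lambda^\circ$ works. □

For sharpness we use the following *test programs*. Given $g\in\mathbb R^{\mathscr K}$, take two stages and one first-stage variable $x\in\{0,1\}$. The second-stage cost is $-g_ix/\pi_i$ in scenario $i\in\mathscr K$, and zero in the scenarios of $\mathscr R$. Then

$$F(y)=-(g\cdot y)^+,\qquad WS=MEGSO(1,\mathscr R)=-\sum_ig_i^+ .\tag{8}$$

**Theorem 3.1** *Let $\mathscr R\subseteq\mathscr R'$ and $1\le k\le m<n$. Every program whose probabilities satisfy (3) obeys*

$$MEGSO(m,\mathscr R')\ \ge\ \theta\,MEGSO(k,\mathscr R)+(1-\theta)\,MEGSO(1,\mathscr R),\tag{9}$$

*and therefore*

$$MEGSO(m,\mathscr R')-WS\ \ge\ \theta\,\big(MEGSO(k,\mathscr R)-WS\big).\tag{10}$$

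*For every such choice of $k\ge2$, $m$, $n$, $r$ and $\rho$, the constant $\theta$ cannot be increased in either inequality, even for two-stage programs with one binary first-stage variable.*

*Proof* We (i) construct a transition kernel from $k$-groups to $m$-groups, (ii) deduce the inequalities, and (iii) prove sharpness.

(i) For $\Phi\in\mathcal P_m(\mathscr K')$ define the vector

$$s(\Phi):=\big(\mathbf 1_\Phi+p(\Phi)\mathbf 1_{\mathscr A}\big)\Big/\binom{n-1}{m-1}.$$

For a stochastic matrix $M$ from $\mathcal P_k(\mathscr K)$ to $\mathcal P_m(\mathscr K')$, define

$$b(\Phi):=\sum_\Psi M(\Psi,\Phi)\,\mathbf 1_\Psi\Big/\binom{K-1}{k-1}.$$

For each $i\in\mathscr K$, both $s_i(\cdot)$ and $b_i(\cdot)$ are probability distributions on $\mathcal P_m(\mathscr K')$. We seek $M$ such that

$$\theta\,b_i(\Phi)\le s_i(\Phi)\qquad\text{for all }i\text{ and }\Phi.\tag{11}$$

By (3), $p$ is a convex combination of the vectors

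$$p^d:=\frac\rho n\mathbf 1_{\mathscr K'}+(1-\rho)e_d,\qquad d\in\mathscr K'.$$

Since (11) is preserved under convex combinations of pairs $(p,M)$, it suffices to treat $p=p^d$.

Take $\lambda$ from Lemma 3.2. Given $\Psi$, put $z:=|\Psi\cap\mathscr A|$ and draw $\Phi$ as follows.

- If $d\in\Psi$, take a uniform $m$-subset of $\mathscr K'$ containing $\Psi\cap\mathscr K'$.
- If $d\notin\Psi$, then with probability $\lambda_z$ take a uniform $m$-subset of $\mathscr K'\setminus\{d\}$ containing $\Psi\cap\mathscr K'$. Otherwise take a uniform $m$-subset of $\mathscr K'$ containing $(\Psi\cap\mathscr K')\cup\{d\}$.

These choices are possible because $k\le m\le n-1$. The only exception is the last choice when $z=0$ and $m=k$, and it then has probability zero.

For $i\in\mathscr K'$, both $b_i$ and $s_i$ are supported on sets containing $i$. For every $i$, both are invariant under the permutations of $\mathscr K'\setminus\{d,i\}$. It is therefore enough to check (11) for the total masses of the two classes $\{\Phi:d\notin\Phi\}$ and $\{\Phi:d\in\Phi\}$.

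If $\Psi$ is uniform in $\mathcal P_k(\mathscr K\setminus\{d\})$, then $|\Psi\cap\mathscr A|$ has the law of $Z$. Also $\binom{K-1}k/\binom{K-1}{k-1}=(K-k)/k$. Hence the $b_i$-masses of the first class sum to $\alpha(\lambda)$ over $i\in\mathscr K'\setminus\{d\}$, and to $\beta(\lambda)$ over $i\in\mathscr A$. By symmetry, the masses of the first class are:

| coordinate | under $b_i$ | under $s_i$ |
|---|---|---|
| $i=d$ | $0$ | $0$ |
| $i\in\mathscr K'\setminus\{d\}$ | $\bar\alpha/(n-1)$ | $(n-m)/(n-1)$ |
| $i\in\mathscr A$ | $\bar\beta/r$ | $\rho(n-m)/n$ |

In the first row, (11) follows from $\theta\le1$. In the second row, it follows from $\theta\bar\alpha\le n-m$ and $\theta(n-1-\bar\alpha)=m-1$. In the third row, it follows from $\theta\bar\beta/r=\rho(n-m)/n$ and $\theta(1-\bar\beta/r)\le1-\theta\bar\beta/r$.

(ii) By (11), we can write

$$s(\Phi)=\theta\,b(\Phi)+\sum_{i\in\mathscr K}\varepsilon_i(\Phi)e_i,\qquad\varepsilon_i(\Phi)\ge0,\qquad\sum_\Phi\varepsilon_i(\Phi)=1-\theta .$$

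Apply $F$, use superadditivity and homogeneity, and sum over $\Phi$:

$$\sum_\Phi F(s(\Phi))\ \ge\ \theta\sum_\Psi F(\mathbf 1_\Psi)\Big/\binom{K-1}{k-1}+(1-\theta)\sum_{i\in\mathscr K}F(e_i).$$

By Lemma 3.1 this is (9). Inequality (10) follows because $MEGSO(1,\mathscr R)\ge WS$.

(iii) On test programs, (9) and (10) coincide. Suppose first that $\theta=1$. Give $g$ one coordinate equal to $1$ and all others equal to $-1$. Then $WS=-1$ and $MEGSO(k,\mathscr R)=0\ge MEGSO(m,\mathscr R')$, so no constant above one is valid.

Suppose now that $\theta=N_j/D_j<1$ and $\rho>0$. Choose probabilities with $p=p^d$, and set

$$g_i=j\ \ (i\in\mathscr K'\setminus\{d\}),\qquad g_i=-(k-j)\ \ (i\in\mathscr A),\qquad g_d=-jn .$$

Then $WS=-j(n-1)$, and groups containing $d$ contribute zero to both sums in Lemma 3.1. For the other groups,

$$g\cdot\mathbf 1_\Psi=k\big(j-|\Psi\cap\mathscr A|\big),\qquad g\cdot\big(\mathbf 1_\Phi+p(\Phi)\mathbf 1_{\mathscr A}\big)=m\big(j-(k-j)\rho r/n\big).$$

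It follows that

$$
\begin{aligned}
MEGSO(k,\mathscr R)-WS&=j(n-1)-(K-k)\,\mathbb E(j-Z)^+=D_j,\\
MEGSO(m,\mathscr R')-WS&=j(n-1)-(n-m)\big(j-(k-j)\rho r/n\big)^+\le N_j .
\end{aligned}
$$

Thus no constant above $N_j/D_j$ is valid. For $\rho=0$, use the same construction with a positive value of $\rho$ tending to zero. □

### 3.2 Consequences for monotonicity

By Theorem 3.1, the inequality $MEGSO(k,\mathscr R)\le MEGSO(m,\mathscr R')$ holds for all programs satisfying (3) if and only if $\theta=1$.

**Corollary 3.1** *Let $1\le k\le m<n$.*

*(a) If $r=0$, or $k=1$, or $\rho=1$, then $\theta=1$.*

*(b) For $k\ge2$ and arbitrary probabilities,*

$$\theta\ \ge\ \min\Big\{1,\ \frac{m-1}{(r+1)(k-1)}\Big\}.\tag{12}$$

*For $\rho=0$ and fixed $k,m,r$, the constant $\theta$ tends to the right-hand side as $n\to\infty$.*

*(c) For $r=1$, we have $\theta=1$ if and only if*

$$m\ \ge\ k+\frac{(1-\rho)(k-1)(n-k)}{n-\rho(k-1)} .$$

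*Proof* (a) The case $k=1$ is immediate from (4). If $r=0$ or $\rho=1$, inserting (7) into (5) gives $D_j\le N_j$.

(b) The ratio $D_j/j=n-1-(K-k)\mathbb E(1-Z/j)^+$ is nonincreasing in $j$, and $N_j/j\ge m-1$. Hence $\theta\ge\min\{1,(m-1)/D_1\}$, with equality for $\rho=0$. Moreover,

$$D_1=(n-1)\Big[1-\binom{n-2}{k-1}\Big/\binom{K-1}{k-1}\Big].$$

The bracket is the probability that a uniform $(k-1)$-subset of a set of size $K-1$ meets a given subset of size $r+1$. It is at most $(r+1)(k-1)/(K-1)$, and by inclusion–exclusion it differs from this number by $O(n^{-2})$. Both assertions follow.

(c) The case $k=1$ follows from (a), so let $k\ge2$. Here $\mathbb E(j-Z)^+=j-k/n$ for $j\ge1$, so $N_j-D_j$ is affine in $j$. Its extension to $j=k$ has the value $k(m-1)-k(n-1)(k-1)/n\ge0$. Therefore $\theta=1$ if and only if $N_1\ge D_1$. This condition reads

$$(n-m)\big(n-\rho(k-1)\big)\le(n-k)(n-k+1),$$

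which rearranges to the stated inequality. □

Part (a) with $r=0$ gives the chain in $k$ of [9]. Part (b) gives the two figures quoted in the abstract. In particular, one new reference scenario can remove nearly half of the gain over $WS$, but never more.

The next theorem shows that monotonicity in $R$ can fail for every nonuniform $p$, however close to uniform it is.

**Theorem 3.2** *Fix the probabilities $\pi$, and let $r=1$ and $2\le k<n$. Then $MEGSO(k,\mathscr R)\le MEGSO(k,\mathscr R')$ holds for all programs with these probabilities if and only if the scenarios in $\mathscr K'$ are equiprobable.*

*Proof* Sufficiency is Corollary 3.1(a). Suppose that $p$ is not uniform, and let $B$ consist of $k$ least probable members of $\mathscr K'$. Then $p(B)<k/n$.

Take the test program with $g_i=1$ on $B$ and $g_i=-(k-1)$ on $\mathscr K\setminus B$. Only the group $B$ contributes to either sum in Lemma 3.1. Since $K-1=n$, we obtain

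$$MEGSO(k,\mathscr R')=-\frac{k-(k-1)p(B)}{\binom{n-1}{k-1}}<-\frac{k(n-k+1)}{n\binom{n-1}{k-1}}=-\frac{k}{\binom n{k-1}}=MEGSO(k,\mathscr R).\qquad\square$$

The step that fails in the proof of [9, Theorem 3.2] is identity (30) of that paper, in the numbering of the authors' manuscript. It expresses subproblems with $R$ references through bounds with $R+1$ references, although the two use different scenario weights.

It remains to exclude comparisons in which a parameter decreases.

**Proposition 3.1** *Let $\mathscr R,\mathscr R'$ be arbitrary reference sets, with $1\le k\le S-|\mathscr R|$ and $1\le m<S-|\mathscr R'|$. If $\mathscr R\not\subseteq\mathscr R'$ or $m<k$, then for every $\pi$ some two-stage program satisfies $MEGSO(k,\mathscr R)>MEGSO(m,\mathscr R')$.*

*Proof* Suppose that some scenario $d$ lies in $\mathscr R\setminus\mathscr R'$. Minimize a binary first-stage variable that scenario $d$ alone forces to equal one. The first bound equals one. The second is smaller, because some of its groups omit $d$.

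Otherwise $\mathscr R\subseteq\mathscr R'$ and $m<k$. Choose $B\subseteq\mathscr S\setminus\mathscr R'$ with $|B|=m+1$. The first stage selects either a member of $B$ at cost zero or a fallback at cost one. Scenario $i\in B$ forbids selecting $i$. A subproblem has value one if it contains $B$, and zero otherwise. Thus the first bound is positive and the second is zero. □

Theorem 3.1 with $\rho=0$ and Proposition 3.1 determine every inequality between two members of the family (2) that is valid for all programs and all probabilities.

## 4 Lower Bounds from Successive Sampling

We now keep the groups and the constraints of the subproblems in (2), and change only the weights.

Let $I_1,I_2,\dots$ be independent scenarios with law $\pi$. Let $G(k,\mathscr R)$ be the unordered set of the first $k$ distinct free scenarios in this sequence. For $\Psi\in\mathcal P_k(\mathscr K)$ put

$$P(\Psi):=\Pr\big(G(k,\mathscr R)=\Psi\big),\qquad P(\Psi\mid i):=\Pr\big(G(k,\mathscr R)=\Psi\mid I_1=i\big).$$

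For $i\in\mathscr R$ we have $P(\Psi\mid i)=P(\Psi)$. Hence the conditional law of $I_1$ given $G(k,\mathscr R)=\Psi$ is

$$q^\Psi:=\pi_{\mathscr R}+\sum_{i\in\Psi}\frac{\pi_iP(\Psi\mid i)}{P(\Psi)}\,e_i .$$

Its support is $\mathscr R\cup\Psi$, and the reference scenarios keep their original probabilities, as in (2). The free scenarios receive Murthy's weights [14,7]. We define the *Multistage Successive Group Objective* by

$$MSGO(k,\mathscr R):=\sum_{\Psi\in\mathcal P_k(\mathscr K)}P(\Psi)\,v(q^\Psi).\tag{13}$$

Let $J_1,J_2,\dots$ be the free terms of the sequence, with repetitions retained. The expected sample average bound [12,15], with the references kept exactly, is

$$SAA(k,\mathscr R):=\mathbb E\,v\Big(\pi_{\mathscr R}+\frac{\pi(\mathscr K)}k\sum_{j=1}^ke_{J_j}\Big).\tag{14}$$

Both (13) and (14) are group bounds.

### 4.1 Properties of MSGO

For a random variable $Y$ with finitely many values, write $Q_Y:=\mathbb E[e_{I_1}\mid Y]$.

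**Lemma 4.1** *Let $\tau\ge1$ be an almost surely finite stopping time. Let $Y$ be a function of $(I_1,\dots,I_\tau)$, and let $Y'$ be a function of $Y$ and $(I_{\tau+1},I_{\tau+2},\dots)$. If both take finitely many values, then $\mathbb E\,v(Q_Y)\le\mathbb E\,v(Q_{Y'})$.*

*Proof* The sequence after $\tau$ is independent of $(I_1,Y)$. Hence $\mathbb E[e_{I_1}\mid Y,Y']=Q_Y$, and so $Q_{Y'}=\mathbb E[Q_Y\mid Y']$. Jensen's inequality gives the claim. □

**Theorem 4.1** *For arbitrary positive probabilities, if $\mathscr R\subseteq\mathscr R'$ and $1\le k\le m\le S-|\mathscr R'|$, then*

$$WS\le SAA(k,\mathscr R)\le MSGO(k,\mathscr R)\le MSGO(m,\mathscr R')\le RP .\tag{15}$$

*The last inequality is an equality for $m=S-|\mathscr R'|$. Moreover, $MSGO(k,\mathscr R)=MEGSO(k,\mathscr R)$ if $k=1$ or the free scenarios are equiprobable.*

*Proof* The outer inequalities hold for all group bounds. We prove the two inner inequalities and then the equalities.

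(i) Let $\tau$ be the position of $J_k$, and let $Y$ be the multiset $\{J_1,\dots,J_k\}$. The sequence $(J_j)$ is independent and identically distributed, and it is independent of the positions and values of the reference terms. Also $I_1=J_1$ whenever $I_1$ is free. By exchangeability, $Q_Y$ is therefore the argument of $v$ in (14).

The set $G(k,\mathscr R)$ consists of the distinct members of $Y$, completed by the first new free scenarios after $\tau$. Lemma 4.1 gives $SAA(k,\mathscr R)\le MSGO(k,\mathscr R)$.

(ii) Let $\tau$ be the time at which the $k$-th distinct member of $\mathscr K$ appears, and let $Y:=G(k,\mathscr R)$. The members of $\mathscr K'$ seen by time $\tau$ form exactly the set $Y\cap\mathscr K'$, which has at most $k\le m$ elements.

Thus $G(m,\mathscr R')$ consists of $Y\cap\mathscr K'$, completed by the first new members of $\mathscr K'$ after $\tau$. Lemma 4.1 gives $MSGO(k,\mathscr R)\le MSGO(m,\mathscr R')$.

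(iii) If a group contains all free scenarios, then $q^\Psi=\pi$, and the bound equals $RP$. If $k=1$ or the free scenarios are equiprobable, then $P(\Psi\mid i)=1/\binom{K-1}{k-1}$ for $i\in\Psi$. It follows that $P(\Psi)=\pi(\Psi)/\big(\binom{K-1}{k-1}\pi(\mathscr K)\big)$, and (13) reduces to (2). □

Steps (i) and (ii) use only the concavity of $v$. They therefore hold for every concave function on the probability simplex.

## 5 Distance from the Optimal Value

To control the error at every stage, we apply the construction at each node. Let $\pi^\ell_w:=\pi(w)/\pi(\ell)$ for $w\in C(\ell)$. At each non-leaf node, choose $k_\ell\ge1$ and a set $\mathscr R_\ell\subseteq C(\ell)$ of reference successors.

Let $Q^\ell$ be the random vector $q^\Psi$ obtained by applying Section 4 to $\pi^\ell$, independently at different nodes. If there are at most $k_\ell$ free successors, set $Q^\ell:=\pi^\ell$. Define $Q$ by $Q(\text{root})=1$ and $Q(w)=Q(\ell)Q^\ell_w$. The *Nested Successive Group Objective* is

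$$NSGO:=\mathbb E\,v(Q).$$

It is a group bound, and it coincides with $MSGO$ for $H=2$.

Fix nonempty bounded sets $\mathscr F_t\subset\mathbb R^{L_t}$, $t=1,\dots,H-1$. Let $\mathcal C$ be the class of programs with the following properties at each non-leaf node $\ell$ of stage $t$.

- Any decision $x^\ell$ that is feasible along the path to $\ell$ affects the successors only through a state $\sigma\in\{1,\dots,L_t\}$.
- For each $w\in C(\ell)$, the vector of optimal expected costs from $w$ onwards, $V_w=(V_w(\sigma))_\sigma$, belongs to $\mathscr F_t$ up to an additive constant.

Define

$$\gamma_t(k):=\sup\ \mathbb E\max_\sigma\frac1k\sum_{j=1}^k\big(\mathbb Ef_j(\sigma)-f_j(\sigma)\big),$$

where the supremum is over independent $f_1,\dots,f_k$ with a common finitely supported law on $\mathscr F_t$. For $\mathscr F_t=[0,\delta_t]^{L_t}$, the standard maximal inequality based on Hoeffding's lemma gives

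$$0\le\gamma_t(k)\le\delta_t\sqrt{\frac{\ln L_t}{2k}}.\tag{16}$$

Let $\mu_\ell:=1-\pi^\ell(\mathscr R_\ell)$. Let $\nu_\ell$ be the $\pi^\ell$-mass outside the $k_\ell$ most probable successors. A group bound is *cost-independent* if the law of its random vector depends only on the tree and on $\pi$. Unless stated otherwise, sums over $\ell$ in this section run over the non-leaf nodes.

**Theorem 5.1** *Fix the tree and its probabilities.*

*(i) $NSGO$ is nondecreasing in each $k_\ell$ and each $\mathscr R_\ell$. For every program in $\mathcal C$,*

$$RP-NSGO\le\sum_\ell\pi(\ell)\,\mu_\ell\,\gamma_{t(\ell)}(k_\ell).$$

*(ii) Let $\mathbb E\,v(\tilde Q)$ be a cost-independent group bound whose subproblems contain at most $k_\ell$ successors of each node $\ell$. Then*

$$\sup_{\mathcal C}\big(RP-\mathbb E\,v(\tilde Q)\big)\ge\sum_\ell\pi(\ell)\,\nu_\ell\,\gamma_{t(\ell)}(k_\ell).$$

*Proof* For a probability vector $q$ on $C(\ell)$, define the convex function

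$$\Delta_\ell(q):=\max_\sigma\sum_{w\in C(\ell)}(\pi^\ell_w-q_w)V_w(\sigma).$$

(i) When the vectors at all other nodes are fixed, $Q$ is affine in $Q^\ell$. Hence $v(Q)$ is concave in $Q^\ell$, and monotonicity follows from step (ii) of the proof of Theorem 4.1.

The error estimate uses the usual stagewise argument for conditional sampling; compare [19,20]. Take a solution feasible for $v(Q)$, with states $\sigma^\ell$. Put $U_{\text{root}}:=RP$ and $U_w:=V_w(\sigma^{a(w)})$. At a non-leaf node with $Q(\ell)>0$, the Bellman inequality gives

$$U_\ell\le c^\ell x^\ell+\sum_w\pi^\ell_wU_w\le c^\ell x^\ell+\sum_wQ^\ell_wU_w+\Delta_\ell(Q^\ell).$$

At a leaf with $Q(\ell)>0$ we have $U_\ell\le c^\ell x^\ell$. Multiply these inequalities by $Q(\ell)$ and add them. All terms $U_w$ other than the root term cancel. Taking the infimum over solutions gives

$$RP\le v(Q)+\sum_\ell Q(\ell)\Delta_\ell(Q^\ell).$$

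The factor $Q(\ell)$ is independent of $Q^\ell$ and has mean $\pi(\ell)$. Step (i) of the proof of Theorem 4.1, applied to $-\Delta_\ell$, gives $\mathbb E\Delta_\ell(Q^\ell)\le\mu_\ell\gamma_{t(\ell)}(k_\ell)$. The additive constants in the $V_w$ contribute only a term of mean zero. Taking expectations proves the estimate.

(ii) Fix $\epsilon>0$. For each $\ell$, choose a law attaining $\gamma_{t(\ell)}(k_\ell)$ within $\epsilon$. Draw independent vectors $f_w$, $w\in C(\ell)$, from this law.

Consider the program that freely selects a state $\sigma$ at $\ell$, encoded by a binary unit vector. This selection costs $-\sum_w\pi^\ell_wf_w(\sigma)$ at $\ell$, and $f_w(\sigma)$ at successor $w$. Backward induction gives $V_w=f_w$ and $RP=0$, so the program belongs to $\mathcal C$. The selections at different nodes are uncoupled, and therefore

$$RP-v(\tilde Q)=\sum_\ell\tilde Q(\ell)\Delta_\ell(\tilde Q^\ell),$$

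where $\tilde Q^\ell$ is the conditional law at $\ell$.

Fix a value $q$ of $\tilde Q^\ell$. If $|C(\ell)|\le k_\ell$, then $\nu_\ell=0$, and $\mathbb E_f\Delta_\ell(q)\ge0$ by Jensen's inequality. Otherwise choose a set $B$ of $k_\ell$ successors containing the support of $q$, and put $\bar f_w:=\mathbb Ef_w-f_w$. Since $\sum_w(q_w-\pi^\ell_w)=0$,

$$\mathbb E_f\Delta_\ell(q)=\mathbb E\max_\sigma\sum_w(q_w-\pi^\ell_w)\bar f_w(\sigma)\ \ge\ \mathbb E\max_\sigma\sum_{w\in B}(q_w-\pi^\ell_w)\bar f_w(\sigma).$$

The inequality is Jensen's, applied to the variables outside $B$.

The last expression is a convex symmetric function of $k_\ell$ coefficients whose sum is $1-\pi^\ell(B)\ge\nu_\ell$. Replacing the coefficients by their average cannot increase it. It is therefore at least $\nu_\ell\gamma_{t(\ell)}(k_\ell)-\epsilon$.

Now average over $\tilde Q$, which is independent of $f$ and has mean $\pi$. Some realization of $f$ has a gap at least the claimed sum minus $(H-1)\epsilon$. Let $\epsilon\to0$. □

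Without references, $NSGO$ has the branching allowed in (ii). If every $\pi^\ell_w\le\eta/k_\ell$ with $\eta<1$, its worst-case error is within a factor $1/(1-\eta)$ of the least possible for such bounds.

For arbitrary probabilities, take the $k_\ell$ most probable successors as references. Then $\mu_\ell=\nu_\ell$. With at most $2k_\ell$ successors per node, the worst-case error of $NSGO$ is thus no larger than that of any cost-independent group bound with at most $k_\ell$. Part (ii) does not cover groups selected from the costs, as in [16].

**Example 5.1** The bound $MEGSO$ has no comparable guarantee, even for two stages. Let $x\in\{0,1\}$, and take $2L$ scenarios of probability $(1-\eta)/(2L)$ each. Half of them have cost $x$ and half have cost $1-x$. The remaining $S-2L$ scenarios have zero cost and total probability $\eta$. Then $WS=0$ and $RP=(1-\eta)/2$.

Let $|\mathscr R|=R$. In Midzuno's scheme, the $k-1$ uniformly chosen scenarios include a costly one with probability at most $2L(k-1)/(S-R-1)$. Otherwise the group has at most one costly free scenario, and its value is at most $R/(2L)$. Since all values are at most one,

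$$MEGSO(k,\mathscr R)\le\frac R{2L}+\frac{2L(k-1)}{S-R-1}.$$

For fixed $k$ and $R$, the right-hand side becomes arbitrarily small when first $L$ and then $S$ are large, whichever references are selected. On the same programs, Theorem 5.1 and (16) give

$$MSGO(k,\mathscr R)\ge RP-\sqrt{\ln2/(2k)}.$$

## 6 Computational Complexity and Use of the Bounds

Both (2) and (13) require $\binom Kk$ independent subproblems with $k+|\mathscr R|$ scenarios each. Corresponding subproblems have the same feasible set. The only additional task for $MSGO$ is to compute the weights.

Fix $\Psi$. For $B\subseteq\Psi$, let $\omega(B)$ be the probability that all members of $B$ appear before any member of $\mathscr K\setminus\Psi$. Conditioning on the first draw in $B\cup(\mathscr K\setminus\Psi)$ gives

$$\omega(\emptyset)=1,\qquad\omega(B)=\frac{\sum_{i\in B}\pi_i\,\omega(B\setminus\{i\})}{\pi(B)+\pi(\mathscr K\setminus\Psi)} .$$

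Then $P(\Psi)=\omega(\Psi)$ and $P(\Psi\mid i)=\omega(\Psi\setminus\{i\})$. This takes $O(k2^k)$ arithmetic operations per group. Numerical methods for larger $k$ are described in [7].

The procedure of [9] increases $k$ with the references fixed, and its validity is unaffected by Theorem 3.2. If the references are also enlarged, (4) gives the least group size that rules out a decrease of $MEGSO$ for all programs satisfying (3). With $MSGO$, the two parameters may be increased in any order.

## 7 Numerical Illustration

A vehicle can be booked in advance at cost $100$. If it is needed and has not been booked, it must be hired at cost $500$. There are five scenarios, with

$$\pi=(0.2,\ 0.3,\ 0.3,\ 0.1,\ 0.1),$$

and the vehicle is needed only in scenarios 4 and 5. Only the right-hand side is random. For a probability vector $q$,

$$v(q)=\min\{100,\ 500(q_4+q_5)\},$$

so $WS=20$ and $RP=100$. Table 1 follows by direct evaluation of (2), (13) and (14).

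**Table 1** Lower bounds for the booking problem, rounded to two decimals.

| $R$ | $k$ | $MEGSO$ | $MSGO$ | $SAA$ |
|---|---|---|---|---|
| 1 | 1 | 25 | 25 | 25 |
| 1 | 2 | **75** | 55 | 43.75 |
| 1 | 3 | 75 | 80.71 | 57.81 |
| 1 | 4 | 100 | 100 | 68.36 |
| 2 | 1 | 40 | 40 | 40 |
| 2 | 2 | **70** | 85 | 64 |
| 2 | 3 | 100 | 100 | 71.20 |

The two bold entries violate monotonicity in $R$. For $R=1$, the group $\{2,3\}$ has weight $1/4$ and value zero, and every other pair has value $100$. For $R=2$, the groups $\{3,4\}$ and $\{3,5\}$ each have weight $0.4$ and value $62.5$. The group $\{4,5\}$ has weight $0.2$ and value $100$.

In this comparison $n=3$, $r=1$, $k=m=2$ and $\rho=0.6$. Hence $N_1=6/5$, $D_1=4/3$ and $\theta=0.9$. Inequality (9) holds with equality:

$$70=0.9\cdot75+0.1\cdot25 .$$

The table also shows that neither $MEGSO$ nor $MSGO$ dominates the other in general.

## 8 Conclusions

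We have replaced the two monotonicity statements for $MEGSO$ by one comparison inequality with the best constant. It recovers the chain in the group size and measures the largest possible loss from adding references. It also gives the exact increase in group size that prevents this loss. The chain in the number of references holds for equiprobable scenarios and fails in general.

Successive sampling weights restore both chains for arbitrary probabilities, with the same number and size of subproblems. For programs with finitely many states and bounded cost-to-go functions, their node-wise version is asymptotically optimal in the worst case among cost-independent group bounds with the same branching, as the conditional probabilities become small. We have not tested the reweighted bounds on large instances.
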